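\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\p}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hess}{\mathbf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Faster Is Not Enough: Tight Size Bounds for Stable Minimax Actors in a Quadratic Safety Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Size Bounds for Stable Minimax Actors}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Adversarial reinforcement learning methods such as MAGICS train the disturbance faster than the controller, which stabilizes every strict local minimax point in parameter space.
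However, the solution of a safety game need not be such a point, even when both networks represent it exactly.
In this paper, we determine how large the networks must be in a quadratic safety game with $n$ input channels whose solution is the zero policy.
We take the exact critic and deterministic state-feedback actors with linear readouts of linearly independent features.
If the disturbance is at most $r$ times as wide as the controller, the solution is linearly unstable for \emph{every} learning rate ratio unless one actor has effective size $2^{\Omega(n\log(2r)/r)}$, where effective size is a fourth-moment analogue of width.
Frozen features attain the order of this exponent for $1\le r\le n$, and we find its exact constant for $r=1$.
For equal widths and a controller with a bias, we also bound the width itself, tightly for all but countably many values of the game's curvature parameter.
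Finally, for general critics and shared frozen features, we characterize, up to a boundary case, when a single ratio works for all feature maps.
\end{abstract}

\section{Introduction}

In worst-case safety analysis, the disturbance chooses its input after seeing the control.
Neural synthesis methods replace this order of play with two feedback policies trained against a critic~\cite{isaacs}.
MAGICS, introduced by Wang, Hu, Nguyen, and Fisac~\cite{magics}, restores the disturbance's advantage by letting it learn $\tau$ times faster than the controller.
Its convergence results~\cite[Lemma~1 and Theorems~2--3]{magics} state that a finite $\tau$ suffices near a differential Stackelberg equilibrium (DSE), and later work on safety filters relies on them~\cite{oh,wu}.

These results assume an equilibrium in the space of network parameters.
Safety, on the other hand, concerns the solution of the Isaacs equation at each state, and the authors of~\cite{magics} note that policy-space and feedback equilibria can differ.
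One would like to strengthen their guarantee as follows: if the Isaacs solution is a strict local minimax point at every state and both networks represent it, then some finite $\tau$ makes it stable.
We show that this fails, and we quantify how much capacity it takes to repair it.
The disturbance must be able to punish every deviation available to the controller.
Enlarging both networks supplies new punishments, but it also supplies new deviations.

\p{Statement of Contributions}
We construct a safety game with $n$ input channels and a curvature parameter $c\in(0,1)$.
Its solution is the zero policy, and at any single state it is stable already for $\tau=1$.
Consider the exact critic and deterministic state-feedback actors with linearly independent last-layer features, whose hidden weights may be trained or frozen.
Suppose that some $\tau$ avoids linear instability of the solution.
\begin{enumerate}
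\item If the widths are equal, the effective size of one actor is at least $2^{(1-h((1-c)/2))n-1}$, where $h$ is the binary entropy. The exponent is exact.
If the disturbance is at most $r$ times as wide, the optimal exponent has order $n\log(2r)/r$ for fixed $c$ and $1\le r\le n$.
At polynomial effective size, the disturbance must therefore be $\Omega(n)$ times as wide as the controller (Theorem~\ref{thm:size}).
\item If the widths are equal and the controller has a bias, the least possible width is $\Theta(n^{k})$ with $k=\lfloor\pi/(2\arccos c)\rfloor$, provided that the quotient is not an integer. For $c=\cos(1/n)$, the width is at least $2^n/7$ (Theorem~\ref{thm:width}).
\end{enumerate}
The matching constructions use frozen features.
For general critics and shared frozen features, we also show how far the guarantee \emph{can} be improved.
Up to a boundary case, one ratio works for all feature maps exactly when a single state-independent gain punishes every deviation of the control (Theorem~\ref{thm:gain}).

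\section{Related Work}

\p{Timescale Separation in Zero-Sum Games}
Jin et al.~\cite{jin} and Fiez and Ratliff~\cite{fiez} relate the stable points of two-timescale gradient descent-ascent ($\tau$-GDA) to local minimax points, and Chae et al.~\cite{chae} treat non-strict points.
Li et al.~\cite{li} show that a ratio proportional to the follower's condition number in parameter space is sufficient, and is necessary in the worst case.

These analyses start from a given equilibrium in parameter space. We ask which architectures turn a state-wise solution into one.

\p{Network Size in Minimax Learning}
Patel and Vlatakis-Gkaragkounis~\cite{patel} give sufficient overparameterization for neural games with hidden convex--concave structure.
The closest necessary condition that we know is~\cite[Proposition~5]{fiez}: stability of a class of regularized generative adversarial networks requires the discriminator to have at least half as many parameters as the generator.
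In our game, counting dimensions similarly shows only that the disturbance must be as wide as the controller.
Our stability criterion is an inf--sup condition of the kind used for mixed finite elements~\cite{brezzi}, where particular pairs of spaces of equal order are well known to fail.

Our bounds cover all pairs of feature spaces. They replace a constant width ratio with a tight trade-off that is exponential at one end.

\p{Isoperimetry and Random Access Codes}
For spaces spanned by parity functions, our criterion reduces to vertex expansion in the hypercube, the subject of Harper's theorem~\cite{harper}.
For general spaces, we adapt two known entropy arguments: the proof of the edge-isoperimetric inequality through Han's inequality~\cite[Chapter~4]{blm}, and Nayak's bound for quantum random access codes~\cite{nayak}.
The exponent for equal widths is Nayak's, and our matching construction follows the covering idea behind the classical codes of~\cite{antv}.

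The additional ingredient is an inequality for two arbitrary subspaces of unequal dimensions, which retains the logarithmic factor of Harper's theorem.

\section{Preliminaries and Problem Formulation}

\p{Notation}
Logarithms are in base two, and $h(p)=-p\log p-(1-p)\log(1-p)$.
States are sampled from a fixed, compactly supported replay distribution $\mu$.
We write $\E$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ for the expectation, inner product, and norm of $L^2(\mu)$, and $P_V$ for the orthogonal projection onto a subspace $V$.
Vectors have Euclidean norm $|\cdot|$, and matrices have spectral norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$.

\p{Safety Games}
A system $x'=f(x,u,d)$ with control $u\in\R^{n_u}$ and disturbance $d\in\R^{n_d}$ must avoid the failure set $\{g<0\}$.
The safety value $\mathcal V(x)$ is the largest margin $\inf_t g(x_t)$ that the controller can guarantee from $x$. It satisfies the Isaacs equation
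\[
\mathcal V(x)=\min\Big\{g(x),\ \max_u\min_d Q^*(x,u,d)\Big\},\qquad Q^*(x,u,d):=\mathcal V(f(x,u,d)).
\]
We call $Q^*$ the \emph{exact critic}, and we call a solution of the inner max--min problem at every state an \emph{Isaacs solution}.

\p{The Actor Game}
The MAGICS critic moves on the slowest timescale, so the actors see it as fixed.
For a critic $Q$ and deterministic policies $u_\theta,d_\psi$, the actor objective and the limiting system of $\tau$-GDA are
\begin{equation}\label{eq:flow}
J(\theta,\psi)=\E\,Q(x,u_\theta(x),d_\psi(x)),\qquad
\dot\theta=\nabla_\theta J,\quad \dot\psi=-\tau\nabla_\psi J .
\end{equation}
Throughout, $Q$ and its first two derivatives in $(u,d)$ are continuous.
Policies are measurable in $x$ and smooth in their parameters, and their parameter derivatives of orders zero to three are bounded uniformly in $x$ on compact parameter sets.
Thus $J$ is $C^2$.

\begin{definition}[Stabilizable Critical Point]
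A critical point of $J$ is \emph{stabilizable} if, for at least one $\tau>0$, the Jacobian of~\eqref{eq:flow} has no eigenvalue with positive real part.
It is a \emph{strict local minimax point} if $\nabla^2_\psi J\succ0$ and the Schur complement of this block in $\nabla^2J$ is negative definite.
\end{definition}

At a DSE of MAGICS, the actors form a strict local minimax point.
Such a point is exponentially stable for all large $\tau$~\cite{fiez,jin}, so it is stabilizable.
Our lower bounds use the weaker notion, which tolerates the zero eigenvalues caused by hidden weights.

Let $\Hess(x)$ be the Hessian of $Q$ in $(u,d)$ along the policies.
Suppose that $\nabla_{(u,d)}Q$ vanishes along the policies, or that the policies are affine in their parameters.
By the chain rule, the Hessian of $J$ is then the quadratic form
\begin{equation}\label{eq:hess}
\E\big[(\delta u,\delta d)^\top\,\Hess\,(\delta u,\delta d)\big],
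\end{equation}
where $\delta u(x)$ and $\delta d(x)$ are the first-order changes of the outputs.

\p{Effective Size}
Let $V$ be a space of bounded functions with orthonormal basis $v_1,\dots,v_D$.
The function $k_V=\sum_i v_i^2$ does not depend on the basis, and $\E k_V=D$.

\begin{definition}[Effective Size]
The effective size of $V$ is $\Lambda(V):=\E[k_V^2]/D$.
\end{definition}

We have $\Lambda(V)\ge D$, with equality when $k_V$ is constant.
Either of two common conditions bounds it from above.
If $\E v^4\le K\|v\|^4$ for all $v\in V$, then Cauchy--Schwarz gives $\Lambda(V)\le KD$.
If $V$ is spanned by features $\phi(x)\in[-1,1]^D$ with Gram matrix $\Sigma\succ0$, then $k_V=\phi^\top\Sigma^{-1}\phi$, and hence $\Lambda(V)\le D/\lambda_{\min}(\Sigma)$.
A polynomial number of bounded features can thus have exponential effective size only if their span has exponential kurtosis and their Gram matrix has an exponentially small eigenvalue.

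\section{Approach: Stability as Subspace Expansion}

\p{A Safety Game with $n$ Polarities}
Fix $c\in(0,1)$.
The state of the game $\Gamma(n,c)$ is $x=(s,z)$, where $s\in\{\pm1\}^n$ lists the polarities of $n$ channels and $z\in\R$ is a clearance.
The inputs are $u,d\in\R^n$, the margin is $g(x)=z$, and the dynamics are
\begin{equation}\label{eq:game}
s'=s,\qquad z'=z+q(s,u,d),\qquad
q=\sum_{j=1}^n\Big(\frac{c^2}{2}u_j^2+s_ju_jd_j+\frac12d_j^2\Big).
\end{equation}
Completing the square gives $q=\frac12\sum_j(d_j+s_ju_j)^2-\frac12(1-c^2)|u|^2$.
The control $u=0$ never decreases the clearance, so $\mathcal V(x)=z$ and $Q^*=z+q$.
The unique Isaacs solution is $u=d=0$.
At $z=0$, any other control fails in one step against $d_j=-s_ju_j$.
All of this remains true if the inputs are restricted to $[-1,1]^n$.

The exact critic and the zero policies have zero MAGICS-Safety critic loss for every discount $\gamma$, because
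$(1-\gamma)g(x')+\gamma\min\{g(x'),Q^*(x',0,0)\}=z'=Q^*(x,u,d)$.
The game at a single state is also easy.
There, $\tau$-GDA splits into $2\times2$ linear systems with trace $c^2-\tau$ and determinant $\tau(1-c^2)$, which are stable for all $\tau>c^2$.

\begin{assumption}\label{as:main}
The following hold.
\begin{enumerate}[(a)]
\item The game is $\Gamma(n,c)$, the critic is $Q^*$, and $s$ is uniform under $\mu$.
\item The actors are $u_\theta(x)=\sigma(\Theta\phi^u(x))$ and $d_\psi(x)=\sigma(\Psi\phi^d(x))$, where $\sigma$ is the identity or the coordinate-wise $\tanh$. The parameters are the readouts $\Theta\in\R^{n\times D_u}$ and $\Psi\in\R^{n\times D_d}$, together with any hidden weights of the feature maps $\phi^u$ and $\phi^d$.
\end{enumerate}
\end{assumption}

The feature maps may have any depth, and they may differ.
We call $D_u,D_d\ge1$ the \emph{widths}, and we call the features \emph{frozen} if only the readouts are trained.
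A \emph{regular realization} is a parameter point at which $u_\theta=d_\psi=0$ almost everywhere and each actor's features are linearly independent in $L^2(\mu)$.
At such a point, let $V$ and $W$ be the spans of the controller's and the disturbance's features.

\p{From Stability to Angles}
We first record an elementary instability test.
For large $\tau$ and a nondegenerate Hessian, it follows from~\cite{fiez,jin}.
The version below applies to every ratio and to any fixed preconditioning of the two players.

\begin{lemma}[An Unpunished Deviation Is Unstable]\label{lem:unstable}
Let $A$ and $C\succeq0$ be symmetric. Suppose that some vector $a$ satisfies
$\inf_b\,(a^\top Aa+2a^\top Bb+b^\top Cb)>0$.
Then, for all $M_u,M_d\succ0$, the matrix
\[
\begin{bmatrix}M_uA&M_uB\\-M_dB^\top&-M_dC\end{bmatrix}
\]
has a positive real eigenvalue.
\end{lemma}

\begin{proof}
For $\lambda>0$, define the symmetric matrix
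\[
F(\lambda)=A-\lambda M_u^{-1}-B(C+\lambda M_d^{-1})^{-1}B^\top .
\]
The number $a^\top F(\lambda)a+\lambda a^\top M_u^{-1}a$ is the minimum over $b$ of $a^\top Aa+2a^\top Bb+b^\top(C+\lambda M_d^{-1})b$, so it is at least the infimum in the hypothesis.
Hence the largest eigenvalue of $F(\lambda)$ is positive for small $\lambda$.
It is negative for large $\lambda$.
By continuity, $F(\lambda)a'=0$ for some $\lambda>0$ and $a'\ne0$.
Put $b'=-(C+\lambda M_d^{-1})^{-1}B^\top a'$.
Then $Aa'+Bb'=\lambda M_u^{-1}a'$ and $-B^\top a'-Cb'=\lambda M_d^{-1}b'$, as required.
\qed
\end{proof}

The relevant quantity in our game is the inf--sup constant
\begin{equation}\label{eq:beta}
\beta(V,W):=\min_{1\le j\le n}\ \min_{v\in V,\ \|v\|=1}\|P_W(s_jv)\| .
\end{equation}
Note that $\beta(V,W)>0$ forces $\dim W\ge\dim V$.

\begin{lemma}[Stability Criterion]\label{lem:criterion}
Let Assumption~\ref{as:main} hold, and consider a regular realization.
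If $\beta(V,W)<c$, it is not stabilizable.
If $\beta(V,W)>c$ and the features are frozen, it is a strict local minimax point.
\end{lemma}

\begin{proof}
The point is critical because $\nabla_{(u,d)}Q^*(x,0,0)=0$.
Linear independence gives $\Theta=0$ and $\Psi=0$, so the hidden weights have no first-order effect on the outputs.
Since $\sigma'(0)=1$, the possible first-order changes are exactly $\delta u=(v_1,\dots,v_n)\in V^n$ and $\delta d=(w_1,\dots,w_n)\in W^n$.
The form~\eqref{eq:hess} equals
\[
\sum_j\big(c^2\|v_j\|^2+2\langle s_jv_j,w_j\rangle+\|w_j\|^2\big).
\]
Its disturbance block is positive semidefinite, and it is positive definite for frozen features.
Its minimum over $\delta d$ is $\sum_j(c^2\|v_j\|^2-\|P_W(s_jv_j)\|^2)$.
If $\beta<c$, this is positive for some $\delta u$, and Lemma~\ref{lem:unstable} applies with $M_u=I$ and $M_d=\tau I$.
If $\beta>c$, it is negative for all $\delta u\ne0$.
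\qed
\end{proof}

\p{An Entropy Inequality for Pairs of Subspaces}
The next lemma is the main step.
It uses only the fact that $s_1,\dots,s_n$ are independent uniform signs, and the functions involved may depend on other variables as well.
For $p\in(0,\frac12]$ and $t\in[0,1]$, let $p_t\in[0,p]$ solve
\[
p_t(1-p_t)=(1-t^2)\,p(1-p).
\]
Note that $p_t$ decreases with $t$.

\begin{lemma}[Subspace Expansion]\label{lem:entropy}
Let $V,W$ be nonzero finite-dimensional spaces of bounded functions with $\beta(V,W)\ge c$ and $\dim W\le r\dim V$.
Put $\Lambda=\max\{\Lambda(V),\Lambda(W)\}$. For every $p\in(0,\frac12]$,
\begin{equation}\label{eq:entropy}
\log(2\Lambda)\ \ge\ n\,\frac{h(p)-h(p_c)}{1-p+pr}.
\end{equation}
In particular,
\begin{equation}\label{eq:entropy2}
\log(2\Lambda)\ \ge\ \frac{c^2n\log(2r)}{3r}.
\end{equation}
\end{lemma}

For positive semidefinite operators of trace one, let $\Ent(\rho)=-\tr\rho\log\rho$ be the von Neumann entropy and $\mathrm D(\rho\|\xi)=\tr\rho(\log\rho-\log\xi)$ the relative entropy.
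We use Lindblad's theorem~\cite{lindblad}: $\mathrm D(\Phi\rho\|\Phi\xi)\le\mathrm D(\rho\|\xi)$ for every completely positive trace-preserving map $\Phi$, and in particular for every average of orthogonal conjugations.
For a probability distribution, $\Ent$ denotes the Shannon entropy.

\begin{proof}
Write $D=\dim V$, $D'=\dim W\ge D$, and $Z=(1-p)D+pD'$.
Let $\mathcal L$ be the span of all products of a function of $s$ with an element of $V+W$.
It is finite-dimensional.
On $\mathcal L\oplus\mathcal L$, define
\[
\rho=\frac{(1-p)P_V\oplus pP_W}{Z},\qquad
U_j(v,w)=(s_jw,s_jv),\qquad
\Delta_j\xi=\frac{\xi+U_j\xi U_j}{2}.
\]
The $U_j$ are commuting symmetric involutions, so the maps $\Delta_j$ commute.
Let $\Delta=\Delta_1\cdots\Delta_n$.
We bound $\Ent(\Delta\rho)-\Ent(\rho)$ from both sides.

\emph{Step 1: the entropy gain is subadditive.}
Since $\Delta_j\xi$ commutes with $U_j$, we have $\tr\xi\log\Delta_j\xi=\tr(\Delta_j\xi)\log\Delta_j\xi$.
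Thus $\Ent(\Delta_j\xi)-\Ent(\xi)=\mathrm D(\xi\|\Delta_j\xi)$.
With $\Phi=\Delta_1\cdots\Delta_{j-1}$, Lindblad's theorem gives
\[
\Ent(\Delta_j\Phi\rho)-\Ent(\Phi\rho)=\mathrm D(\Phi\rho\|\Phi\Delta_j\rho)\le\mathrm D(\rho\|\Delta_j\rho).
\]
Summing over $j$ yields
\begin{equation}\label{eq:step1}
\Ent(\Delta\rho)-\Ent(\rho)\le\sum_{j=1}^n\big(\Ent(\Delta_j\rho)-\Ent(\rho)\big).
\end{equation}

\emph{Step 2: the total gain is large.}
For $y\in\{\pm1\}^n$, let $\Pi_y$ project onto the joint eigenspace on which $U_j=y_j$ for all $j$.
This space is spanned by the vectors $(v,v)$ with $v$ supported on $\{s=y\}$ and the vectors $(v,-v)$ with $v$ supported on $\{s=-y\}$.
The operator $\Delta\rho=\sum_y\Pi_y\rho\Pi_y$ is block diagonal with block traces $\nu(y)=\tr\Pi_y\rho$, so $\Ent(\Delta\rho)\ge\Ent(\nu)$.

Define the distribution $\nu_V(y)=\E[k_V\ind_{s=y}]/D$, and define $\nu_W$ in the same way.
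We have
\[
\|\Pi_y(v,0)\|^2=\|\Pi_y(0,v)\|^2=\tfrac12\E\big[v^2(\ind_{s=y}+\ind_{s=-y})\big].
\]
Therefore, with $\lambda=(1-p)D/Z$,
\[
\nu(y)=\lambda\,\frac{\nu_V(y)+\nu_V(-y)}2+(1-\lambda)\,\frac{\nu_W(y)+\nu_W(-y)}2 .
\]
Cauchy--Schwarz gives $\sum_y\nu_V(y)^2\le2^{-n}\E[k_V^2]/D^2\le2^{-n}\Lambda/D$.
By Jensen's inequality, $\Ent(\nu_V)\ge-\log\sum_y\nu_V(y)^2\ge n+\log D-\log\Lambda$.
The same holds for $\nu_W$ with $D'$ in place of $D$.
Concavity of entropy now gives
\[
\Ent(\nu)\ge n-\log\Lambda+\lambda\log D+(1-\lambda)\log D'.
\]
Since $\Ent(\rho)=h(\lambda)+\lambda\log D+(1-\lambda)\log D'$, we obtain
\begin{equation}\label{eq:step2}
\Ent(\Delta\rho)-\Ent(\rho)\ge n-\log(2\Lambda).
\end{equation}

\emph{Step 3: each single gain is less than one bit.}
Fix $j$, and put $M=((1-p)P_{s_jV}+pP_W)/Z$.
Then $\Delta_j\rho=\frac12(s_jMs_j\oplus M)$, so $\Ent(\Delta_j\rho)=1+\Ent(M)$.
The singular value decomposition of $v\mapsto P_W(s_jv)$ gives orthonormal bases $(v_i)$ of $V$ and $(w_l)$ of $W$ with $\langle s_jv_i,w_l\rangle=t_i\ind_{i=l}$ and $t_i\in[c,1]$.
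The nonzero eigenvalues of $ZM$ are those of the Gram matrix of the vectors $\sqrt{1-p}\,s_jv_i$ and $\sqrt p\,w_l$.
This Gram matrix is the direct sum of $pI_{D'-D}$ and the $D$ blocks
\[
\begin{bmatrix}1-p&t_i\sqrt{p(1-p)}\\ t_i\sqrt{p(1-p)}&p\end{bmatrix},
\]
whose eigenvalues are $p_{t_i}$ and $1-p_{t_i}$.
The nonzero spectrum of $Z\rho$ has the same description with every $t_i$ replaced by $0$.
Consequently,
\begin{equation}\label{eq:step3}
\Ent(\Delta_j\rho)-\Ent(\rho)=1-\frac1Z\sum_{i=1}^D\big(h(p)-h(p_{t_i})\big)\le1-\frac{h(p)-h(p_c)}{1-p+pr}.
\end{equation}
Combining~\eqref{eq:step1}, \eqref{eq:step2}, and~\eqref{eq:step3} proves~\eqref{eq:entropy}.

Finally, $r\ge1$, so we may take $p=1/(2r+1)$.
Since $1-p_c\ge1-p$, we have $p_c\le(1-c^2)p$.
By concavity, $h(p)-h(p_c)\ge h'(p)(p-p_c)\ge c^2p\log(2r)$.
As $1-p+pr=3rp$, inequality~\eqref{eq:entropy2} follows.
\qed
\end{proof}

\p{Tight Bounds on Effective Size}
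We can now prove the main theorem.

\begin{theorem}[Size Needed for Stability]\label{thm:size}
Let Assumption~\ref{as:main} hold.
At any stabilizable regular realization, $\Lambda=\max\{\Lambda(V),\Lambda(W)\}$ satisfies the following.
\begin{enumerate}[(a)]
\item If $D_d\le D_u$, then $\log\Lambda\ge\big(1-h(\frac{1-c}2)\big)n-1$.
\item If $D_d\le rD_u$ with $r\ge1$, then $\log\Lambda\ge\frac{c^2n}{3r}\log(2r)-1$.
\end{enumerate}
Conversely, each of the following is achieved by frozen features whose spans contain the constants and for which the Isaacs solution is a strict local minimax point.
\begin{enumerate}
\item[(c)] For fixed $c$ and all large $n$: $V=W$ and $\log\Lambda=\log D_u=\big(1-h(\frac{1-c}2)\big)n+O(\log n)$.
\item[(d)] For $1\le r\le n$: $D_d\le rD_u$ and $\log\Lambda=\log D_d\le\frac{3n}{r}\log(er)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:criterion} gives $\beta(V,W)\ge c$.
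Part~(a) is~\eqref{eq:entropy} with $r=1$ and $p=\frac12$, for which $p_c=(1-c)/2$.
Part~(b) is~\eqref{eq:entropy2}.
For the converses, it suffices by Lemma~\ref{lem:criterion} to construct spaces of functions of $s$ with $\beta>c$.

(c) We partition the cube into equal cells on which every coordinate is biased.
Identify $e\in\F_2^n$ with $s=((-1)^{e_j})_j$.
Put $\delta=(1-c)/2$, $\ell=\lfloor\delta n\rfloor-3$, $N=\binom n\ell$, and $m=\lfloor\log(N/n^2)\rfloor$.
By Stirling's formula, $m=h(\delta)n-O(\log n)$.
Let $e$ be uniform among the vectors of weight $\ell$, and let $\pi_L$ be the law of $Le$ for a matrix $L\in\F_2^{m\times n}$.

We use the calculation behind the leftover hash lemma~\cite{ill}.
A uniformly random $L$ maps two distinct vectors to the same point with probability $2^{-m}$.
Hence the average of $\sum_y\pi_L(y)^2$ over $L$ is at most $N^{-1}+2^{-m}$.
Fix an $L$ that satisfies this bound. By Cauchy--Schwarz,
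\[
\sum_{y\in\F_2^m}|\pi_L(y)-2^{-m}|\le\sqrt{2^m/N}\le1/n .
\]
In particular, $L$ is onto.

Independently for each $y$, draw $e^y$ from the law of $e$ given $Le=y$. If $\pi_L(y)=0$, take any preimage of $y$.
For each $j$, the fraction of indices $y$ with $e^y_j=1$ has mean at most $(\ell+1)/n$.
By Hoeffding's inequality, it exceeds $(\ell+2)/n$ with probability at most $\exp(-2^{m+1}/n^2)$, which is below $1/n$ for large $n$.
So we can fix a set $T=\{e^y\}$ for which all $n$ fractions are at most $(\ell+2)/n<\delta$.

The translates of $T$ by $\ker L$ partition the cube into $2^{n-m}$ equal cells.
On every cell, the mean of every $s_j$ has absolute value greater than $1-2\delta=c$.
Let $V=W$ be spanned by the indicators of the cells.
In the basis of normalized indicators, the map $v\mapsto P_V(s_jv)$ is diagonal, with these means as its entries.
Thus $\beta>c$.
Also, $k_V$ is constant, so $\Lambda=D_u=2^{n-m}$.

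(d) Let $m=\lceil(n+1)/r\rceil\le3n/r$, and write $\chi_S=\prod_{j\in S}s_j$.
Let $V$ be spanned by the $\chi_S$ with $|S|\le m-1$, and let $W$ be spanned by those with $|S|\le m$.
Then $s_jV\subseteq W$, so $\beta=1$.
Moreover,
\[
D_d-D_u=\binom nm=\frac{n-m+1}{m}\binom n{m-1}\le\frac{n-m+1}{m}D_u,
\]
so $D_d/D_u\le(n+1)/m\le r$.
Both $k_V$ and $k_W$ are constant. Hence
$\Lambda=D_d=\sum_{i\le m}\binom ni\le r^m(1+1/r)^n\le(er)^{3n/r}$.
\qed
\end{proof}

\begin{remark}
Fix $c$ and $K>0$, and suppose that $\Lambda\le n^K$.
For large $n$, part~(b) first excludes $D_d/D_u\le\sqrt n$ and then gives $D_d/D_u\ge c^2n/(7K)$.
Part~(d) with $r=n$ shows that a ratio of order $n$ suffices at polynomial size.
As a numerical example of part~(a), equal widths with $n=36$ and $c=0.9$ require $\Lambda>2\cdot10^7$.
\end{remark}

\p{Tight Bounds on Width}
Features concentrated on rare states can have small width and large effective size.
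The next theorem determines how much width such features can save.

\begin{theorem}[Width Needed for Stability]\label{thm:width}
Let Assumption~\ref{as:main} hold, and put $\alpha=\arccos c$ and $k=\lfloor\pi/(2\alpha)\rfloor$.
Every stabilizable regular realization with $1\in V$ and $D_d\le D_u$ satisfies
\begin{equation}\label{eq:width}
D_u\ \ge\ \frac12\sum_{i=0}^{k}\binom ni\cos^2(i\alpha).
\end{equation}
Conversely, for fixed $c$ and all large $n$, there are frozen features with $1\in V=W$ and width at most $2(2n)^k$ for which the Isaacs solution is a strict local minimax point.
\end{theorem}

If $\pi/(2\alpha)$ is not an integer, the least width is therefore $\Theta(n^k)$ for fixed $c$.
The exponent $k$ grows like $\pi/(2\sqrt{1-c^2})$ as $c\to1$.
For $c=\cos(1/n)$, inequality~\eqref{eq:width} gives $D_u\ge2^{n-1}\cos^2(1)>2^n/7$, which is within a constant factor of a lookup table on $s$.

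\begin{proof}
\emph{Lower bound.}
By Lemma~\ref{lem:criterion}, $\beta(V,W)\ge c$, so $D_d=D_u$.
Each map $v\mapsto P_W(s_jv)$ is then square, and its adjoint $w\mapsto P_V(s_jw)$ has the same singular values.
Thus $\beta(W,V)\ge c$ as well.

For a unit vector $\varphi\in L^2(\mu)$, the angle $\angle(\varphi,V)=\arccos\|P_V\varphi\|$ is the spherical distance from $\varphi$ to the unit sphere of $V$.
Multiplication by $s_j$ is an isometry, so the triangle inequality gives
\[
\angle(s_j\varphi,W)\le\angle(\varphi,V)+\alpha,\qquad
\angle(s_j\varphi,V)\le\angle(\varphi,W)+\alpha .
\]
Start from $\chi_\emptyset=1\in V$.
By induction, $\chi_S$ is within angle $|S|\alpha$ of $V$ when $|S|$ is even, and of $W$ when $|S|$ is odd.
Hence $\|P_V\chi_S\|^2+\|P_W\chi_S\|^2\ge\cos^2(|S|\alpha)$ for $|S|\le k$.
The $\chi_S$ are orthonormal, so the left-hand sides sum to at most $\tr P_V+\tr P_W=2D_u$.

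\emph{Construction.}
Dual BCH codes give a set $\Omega\subseteq\{\pm1\}^n$ of size at most $2(2n)^k$ on which every $\chi_S$ with $1\le|S|\le2k+1$ has mean zero~\cite{abi}.
For large $n$, its measure $\epsilon$ is less than one, and the same characters have mean zero on its complement.
Put
\[
a_S=\frac{\chi_S\ind_{\Omega^c}}{\sqrt{1-\epsilon}},\qquad
b_S=\frac{\chi_S\ind_{\Omega}}{\sqrt{\epsilon}},\qquad
\vartheta_0=\arcsin\sqrt\epsilon,\qquad
\zeta=\frac{\pi/2-\vartheta_0}{k+1}<\alpha .
\]
For $|S|\le k+1$, define
\[
\varphi_S=\cos(\vartheta_0+|S|\zeta)\,a_S+\sin(\vartheta_0+|S|\zeta)\,b_S .
\]
Then $\varphi_\emptyset=1$, and $\varphi_S=b_S$ when $|S|=k+1$.
Let $\mathcal N$ consist of the functions of $s$ that are supported on $\Omega$ and orthogonal to all $b_S$ with $|S|\le k$. Set
\[
V=W=\spn\{\varphi_S:|S|\le k\}\oplus\mathcal N .
\]
This space has dimension $|\Omega|$.
It also contains every $\varphi_S$ with $|S|=k+1$, since these lie in $\mathcal N$.

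Fix $j$, and let $\mathcal S=\{S:|S\setminus\{j\}|\le k\}$.
Any two members of $\mathcal S$ have a symmetric difference of size at most $2k+1$.
Thus the functions $a_S,b_S$ with $S\in\mathcal S$ are orthonormal, and
\[
V=\spn\{\varphi_S:S\in\mathcal S\}\oplus\mathcal N_j,
\]
where $\mathcal N_j$ consists of the elements of $\mathcal N$ orthogonal to all $b_S$ with $S\in\mathcal S$.
Multiplication by $s_j$ sends $a_S$ to $a_{S\triangle\{j\}}$ and $b_S$ to $b_{S\triangle\{j\}}$, and $\mathcal S$ is closed under $S\mapsto S\triangle\{j\}$.
It follows that $s_j\mathcal N_j=\mathcal N_j$ and that $P_V(s_j\varphi_S)=\cos\zeta\cdot\varphi_{S\triangle\{j\}}$ for $S\in\mathcal S$.
Every singular value of $v\mapsto P_V(s_jv)$ is therefore $1$ or $\cos\zeta>c$, and Lemma~\ref{lem:criterion} applies.
\qed
\end{proof}

\section{Consequences for Neural Synthesis of Robot Safety}

\p{Training Avoids the Solution}
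The instability has two consequences for training.
The first is the standard avoidance argument of~\cite{lee}.
The second shows that, for frozen features, an approximately correct critic does not help.

\begin{proposition}\label{prop:avoid}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}[(a)]
\item For every $\tau>0$, the initial parameters from which~\eqref{eq:flow} converges to a regular realization with $\beta(V,W)<c$ form a Lebesgue null set.
\item Let the features be frozen and linearly independent, and let $\sigma$ be the identity. Replace $Q^*$ by a critic whose Hessian in $(u,d)$ is everywhere within $\epsilon<c^2$ of that of $Q^*$. If the actor game has any stabilizable critical point, then the lower bounds of Theorems~\ref{thm:size} and~\ref{thm:width} hold with $\sqrt{(c^2-\epsilon)(1-\epsilon)}$ in place of $c$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Each such realization has an eigenvalue with positive real part.
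Apply the center-stable manifold theorem~\cite[Theorem~III.7]{shub} to the time-one map.
It gives a neighborhood of the realization such that the points whose forward orbits stay in this neighborhood lie on a $C^1$ submanifold of positive codimension.
Countably many of these neighborhoods cover all such realizations.
A trajectory that converges to one of the realizations therefore meets one of countably many null sets at an integer time.
The flow maps are diffeomorphisms between open sets, so the preimages of these sets are null.

(b) The policies are affine in their parameters, so~\eqref{eq:hess} holds at every point, and its disturbance block is positive definite.
Let $\delta u$ have $j$th coordinate $v\in V$, with all other coordinates zero.
For every $\delta d=(w_1,\dots,w_n)$, the form is at least
\[
(c^2-\epsilon)\|v\|^2+2\langle s_jv,w_j\rangle+(1-\epsilon)\|w_j\|^2
\ \ge\ (c^2-\epsilon)\|v\|^2-\frac{\|P_W(s_jv)\|^2}{1-\epsilon}.
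\]
By Lemma~\ref{lem:unstable}, stabilizability requires $\beta^2\ge(c^2-\epsilon)(1-\epsilon)$.
The lower bounds of both theorems use stabilizability only through a lower bound on $\beta$.
\qed
\end{proof}

In the setting of part~(b), MAGICS with actors below these sizes has no DSE whose critic is that accurate.

\p{Arbitrary Parameterizations}
A weaker statement holds without linear readouts or independent features.
Let $\Gamma_j$ be the game with the state space and distribution of Assumption~\ref{as:main}(a), scalar inputs, and $q=\frac{c^2}2u^2+s_jud+\frac12d^2$.
We use its exact critic $z+q$.

\begin{proposition}\label{prop:general}
Consider any two scalar policies at a parameter point where both outputs vanish almost everywhere.
Let $V$ and $W$ be the spans of their partial derivatives with respect to all of their parameters.
Assume that both spans are nonzero and that $\dim W\le r\dim V$ with $r\ge1$, and put $\Lambda=\max\{\Lambda(V),\Lambda(W)\}$.
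Then the point is stabilizable in at most $3r\log(2\Lambda)/(c^2\log(2r))$ of the games $\Gamma_1,\dots,\Gamma_n$.
\end{proposition}

\begin{proof}
In $\Gamma_j$, the form~\eqref{eq:hess} is $c^2\|v\|^2+2\langle s_jv,w\rangle+\|w\|^2$ with $v\in V$ and $w\in W$.
By Lemma~\ref{lem:unstable}, stabilizability requires $\|P_W(s_jv)\|\ge c\|v\|$ for all $v\in V$.
Apply~\eqref{eq:entropy2} to the collection of signs $s_j$ for which this holds.
\qed
\end{proof}

\p{When One Ratio Serves Every Architecture}
We finally identify what causes the obstruction.
Let $Q$ be a general critic, and let $\mu$ be nonatomic.
Let $u^*,d^*$ be continuous policies along which $\nabla_{(u,d)}Q=0$ and
\[
\Hess(x)=\begin{bmatrix}A(x)&B(x)\\B(x)^\top&C(x)\end{bmatrix},\qquad C(x)\succ0,\qquad\|\Hess(x)\|\le L
\]
on the support of $\mu$.
If the disturbance answers a deviation $\delta u$ with $G\,\delta u$ for a constant matrix $G$, the controller sees the curvature
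\[
R_G(x)=A(x)+B(x)G+G^\top B(x)^\top+G^\top C(x)G .
\]
Put $\omega^*=\min_G\max_{x\in\operatorname{supp}\mu}\lambda_{\max}(R_G(x))$.
The minimum exists because $C$ is uniformly positive definite.
We consider actors $u^*+\Theta\phi$ and $d^*+\Psi\phi$ that share a frozen feature map $\phi$ with bounded, linearly independent coordinates.

\begin{theorem}[Feature-Independent Timescale Separation]\label{thm:gain}
In this setting, the following hold.
\begin{enumerate}[(a)]
\item Suppose that $\omega^*<0$, and choose $G$ and $m>0$ with $R_G\preceq-mI$ and $C\succeq mI$ on the support of $\mu$. For every $\phi$, the point $(\Theta,\Psi)=0$ is a strict local minimax point, and it is exponentially stable whenever
\[
\tau>2\|G\|(1+\|G\|)^2L/m .
\]
\item Suppose that $\omega^*>0$. Then there is a feature map $\phi$ with at most $n_u$ coordinates for which $(\Theta,\Psi)=0$ is not stabilizable.
\end{enumerate}
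\end{theorem}

\begin{proof}
(a) The disturbance block of~\eqref{eq:hess} is positive definite, and the form is negative at $(\Theta,G\Theta)$ for $\Theta\ne0$.
This proves the first claim.

For stability, write $u=\Theta\phi$, $d=\Psi\phi$, $e=d-Gu$, $y_u=Au+Bd$, and $y_d=B^\top u+Cd$.
The linearized flow is $\dot\Theta=\E[y_u\phi^\top]$, $\dot\Psi=-\tau\E[y_d\phi^\top]$.
Along it, the positive definite function
\[
\mathcal E=\frac12\|\Theta\|_F^2+\frac1{2\tau}\|\Psi-2G\Theta\|_F^2
\]
has derivative
\begin{align*}
\dot{\mathcal E}
&=\E\Big[u^\top y_u-(d-2Gu)^\top y_d-\tfrac2\tau(d-2Gu)^\top Gy_u\Big]\\
&=\E\Big[u^\top R_Gu-e^\top Ce-\tfrac2\tau(e-Gu)^\top Gy_u\Big].
\end{align*}
Let $N=(|u|^2+|e|^2)^{1/2}$.
Then $|e-Gu|\le(1+\|G\|)N$ and $|y_u|\le L(1+\|G\|)N$, so
\[
\dot{\mathcal E}\le-\big(m-2\|G\|(1+\|G\|)^2L/\tau\big)\,\E N^2 .
\]
By linear independence, $\E N^2$ is a positive definite form in $(\Theta,\Psi)$.
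The Jacobian is therefore Hurwitz for the stated $\tau$.

(b) The number $\omega^*$ is the minimum over $G$ of the maximum of the convex quadratics $G\mapsto v^\top R_G(x)v$, indexed by the compact set of pairs with $x\in\operatorname{supp}\mu$ and $|v|=1$.
The subdifferential of such a maximum is the convex hull of the gradients of the active functions~\cite[Section~D.4.4]{hul}, and it contains zero at a minimizer.
Hence there are finitely many pairs $(x_i,v_i)$ and weights $\lambda_i>0$ summing to one such that
\[
F(G):=\sum_i\lambda_iv_i^\top R_G(x_i)v_i\ge\omega^*\qquad\text{for all }G.
\]
Let $t=(\sum_i\lambda_i|Gv_i|^2)^{1/2}$, and choose $m>0$ with $C\succeq mI$.
Then we also have $F(G)\ge mt^2-2Lt-L$.
Together, the two bounds give a $\delta>0$ with $F(G)\ge\delta(1+t^2)$ for all $G$.

Since $\mu$ is nonatomic and $\Hess$ is continuous, there are disjoint sets $X_i$ of positive measure on which $\|\Hess(x)-\Hess(x_i)\|\le\delta/2$.
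Define
\[
u(x)=\sum_i\sqrt{\lambda_i/\mu(X_i)}\;v_i\ind_{X_i}(x),
\]
and let $\phi$ be a basis of the span of the coordinates of $u$.
Then $u$ is a deviation available to the controller, and every deviation of the disturbance has the form $Gu$ for a constant $G$.
On such a pair, the form~\eqref{eq:hess} equals
\[
\E[u^\top R_Gu]\ge F(G)-\tfrac\delta2(1+t^2)\ge\tfrac\delta2 .
\]
Lemma~\ref{lem:unstable} completes the proof.
\qed
\end{proof}

The threshold in part~(a) depends on neither the width nor the conditioning of the features.
In contrast, the parameter-space threshold of~\cite{li} grows with the condition number of $\E[\phi\phi^\top]$.
In $\Gamma(n,c)$, the average of $R_G$ over $s$ is $c^2I+G^\top G$ and $R_0=c^2I$, so $\omega^*=c^2>0$.

\section{Limitations and Future Work}

Our results concern the local stability of the actors against a fixed critic.
They limit when the equilibrium hypothesis of~\cite{magics} can hold at the correct solution, but they do not describe the full stochastic recursion with a moving critic.
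The actors are deterministic.
With the exact critic and identity outputs, independent Gaussian exploration of fixed variance only adds a constant to $J$, whereas learned variances are not covered.

The obstruction needs a solution that is a minimax point but not a saddle point, since $G=0$ works in Theorem~\ref{thm:gain} when $A\prec0$.
It also needs a disturbance that sees only the state, as in~\cite{magics}.
A disturbance that receives the control as an input, as in~\cite{oh}, can represent the response $d_j=-s_ju_j$ directly.

Theorems~\ref{thm:size} and~\ref{thm:width} assume linearly independent features.
They do not rule out training that reaches the solution by making hidden units redundant.
Proposition~\ref{prop:general} covers such points only when they are chosen before the game.
Whether training finds them is open, as is the exact constant in the exponent for $r>1$.

\section{Conclusions}

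We showed that a faster disturbance cannot, in general, compensate for a narrow one.
In a quadratic safety game, a stable regular realization of the Isaacs solution requires exponential effective size at equal widths, and it requires a disturbance $\Omega(n)$ times as wide at polynomial effective size.
Frozen features show that both bounds are tight.
When a constant gain punishes all deviations, a single learning rate ratio suffices for every shared frozen feature map.

\end{document}
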